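# Certifying the error of a sequentially trained classifier without monotonicity: a random deletion approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Fu *et al.* (2005) bound the error of the current classifier by the proportion of mistakes made during recruitment plus a normal margin. Their theorem is asymptotic and assumes that the error decreases almost surely. It also charges the current classifier for the mistakes of its predecessors.

**Results:** For independent, identically distributed subjects, we give an upper confidence bound for the error of the classifier trained on $n$ subjects. It is valid for every classification rule, every distribution and every $n$. It uses refits of the rule and about $2\sqrt n$ further feature vectors, which can be omitted for order-invariant rules whose error is almost surely non-increasing. If deleting one subject changes a prediction with probability $O(1/n)$, the bound exceeds the true error by $O_P(n^{-1/2})$. To reach this rate, any universally valid method that sees only the data and the refitted predictions on them needs order $\sqrt n$ further vectors. In an example satisfying the assumptions of Fu *et al.*, every valid bound computed from the recruitment mistakes alone is polynomially wider than ours. The method also yields a dimension-free sub-Gaussian inequality for the leave-one-out error of nearest neighbor rules.

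## 1 INTRODUCTION

When subjects are expensive, an investigator would like to stop recruiting as soon as the classifier in hand can be shown to be accurate. This calls for an upper confidence bound on its error that is tight and diverts few subjects from training.

Fu *et al.* (2005) classify each new subject before adding it to the training sample. Let $Q_i$ indicate a mistake on subject $i$, let $\pi_i$ be its conditional probability, and let $\bar Q_N$ be the mean of $Q_1,\dots,Q_N$. Assuming that $\pi_i$ decreases to a positive limit, their martingale argument gives

$$\liminf_{N\to\infty}P\left(\pi_N\le \bar Q_N+z_{1-\alpha}\sqrt{\hat\kappa_N/N}\right)\ge 1-\alpha, \tag{1.1}$$

where $\hat\kappa_N$ estimates the variance of $Q_i$. (They print $\hat\kappa_N$ outside the square root and state an exact limit; the limit is 1 in the example of Theorem 4(a) below.) Monotonicity fails even for linear discriminant analysis (LDA). When it does hold, $\bar Q_N$ estimates the average of $\pi_1,\dots,\pi_N$, which can exceed $\pi_N$ by much more than $N^{-1/2}$.

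Other work removes some of these restrictions. Progressive validation (Blum *et al.*, 1999) and confidence sequences (Howard *et al.*, 2021; Chugg and Ramdas, 2025) hold in finite samples, but concern that same average. Cesa-Bianchi *et al.* (2004) and Cesa-Bianchi and Gentile (2008) drop monotonicity by certifying a selected earlier classifier, again in terms of $\bar Q_N$. A test set needs no assumption on the rule, but must have size of order $N$ to give precision $N^{-1/2}$. Bounds that reuse the whole training sample, including those for cross-validation, typically assume stability of the rule (Devroye and Wagner, 1979; Bayle *et al.*, 2020; Bousquet *et al.*, 2020b). Stability itself is hard to test (Kim and Barber, 2023).

Our bound is valid without monotonicity or stability, and stability affects only its width. The idea is to delete subjects one at a time, preferring those that leave-one-out classifies correctly. An exact identity then links the leave-one-out errors met along the way to the true errors.

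Several ingredients are borrowed. The identity averages a test martingale over recruitment orders, an instance of averaging e-values (Vovk and Wang, 2021). The average is estimated by sequential importance sampling, as in Knuth (1975). Counting subsamples whose classifier is correct on the omitted subjects is familiar from scenario and compression bounds (Campi and Garatti, 2008; Bousquet *et al.*, 2020a). Transferring a bound between classifiers through their disagreement on unlabeled data follows Kääriäinen (2005).

## 2 CONFIDENCE BOUND AND STOPPING RULE

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of a feature-label pair $(X,Y)$. A rule assigns, measurably, a classifier to every finite sequence of pairs. Any initial sample or random seed is held fixed. The rule is *symmetric* if it ignores the order of the sequence.

Write $[n]=\{1,\dots,n\}$. For a finite index set $S$, let $C_S$ be the classifier trained on $Z_S=(Z_i)_{i\in S}$ in recruitment order. Let $R(S)$ be its probability of misclassifying a new subject. For $i\in S$, put

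$$q_i(S)=\mathbf 1\{C_{S\setminus i}(X_i)\ne Y_i\},\qquad e(S)=|S|^{-1}\sum_{i\in S}q_i(S).$$

Thus $e(S)$ is the leave-one-out error, $Q_i=q_i([i])$, and $\pi_{n+1}=R([n])$ is the error after training on $n$ subjects. Fu *et al.* assume the following.

1. For some integer $p_0\ge1$, $\pi_{i+p}\le\pi_i$ almost surely whenever $i\ge1$ and $p\ge p_0$.
2. The limit of $\pi_i$ is positive.

Neither assumption is in force below unless stated.

Fix $1\le d\le n$ and $0<\alpha<1$. Start from $S_0=[n]$. For $j=1,\dots,d$, obtain $S_j$ from $S=S_{j-1}$ by deleting one index, choosing $i$ with probability

$$w_i(S)=\frac{2-q_i(S)}{|S|\{2-e(S)\}}. \tag{2.1}$$

On the features of the next $2d$ subjects, record the disagreement

$$T_d=\sum_{t=n+1}^{n+2d}\frac1d\sum_{j=1}^d\mathbf 1\{C_{S_j}(X_t)\ne C_{S_0}(X_t)\}.$$

Define

$$U_d=2-\Big[\alpha\prod_{j=0}^{d-1}\{2-e(S_j)\}\Big]^{1/d},\qquad V_d=2-\Big[\alpha\exp(-T_d)\prod_{j=0}^{d-1}\{2-e(S_j)\}\Big]^{1/d}.$$

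All probabilities include the random deletions. Proofs are in the Appendix.

**THEOREM 1.** *For every rule, every distribution and all $n,d,\alpha$ as above:*

*(a)* $P\big(d^{-1}\sum_{j=1}^dR(S_j)\le U_d\big)\ge1-\alpha$.

*(b) If the rule is symmetric and Assumption 1 holds, then* $P(\pi_N\le U_d\text{ for all }N\ge n+p_0)\ge1-\alpha$.

*(c)* $P(\pi_{n+1}\le V_d)\ge1-\alpha$.

Part (c) needs no symmetry. Under Assumption 1 it also bounds every $\pi_N$ with $N\ge n+1+p_0$, so it applies to every rule covered by (1.1).

To describe the width, define for a sample of size $l$

$$\rho_l=E|e([l])-R([l])|,\qquad \Delta_l=\frac1l\sum_{i=1}^lE|R([l]\setminus i)-R([l])|,$$

$$\beta_l=\frac1l\sum_{i=1}^lP\{C_{[l]\setminus i}(X)\ne C_{[l]}(X)\}.$$

Here $\rho_l$ is the mean absolute error of leave-one-out, and $\Delta_l\le\beta_l$. Let $\bar\rho,\bar\Delta,\bar\beta$ be the averages over $n-d<l\le n$. The procedure does not need to know these quantities.

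**THEOREM 2.** *For every rule, every distribution and every $\gamma>0$, each of the following holds with probability at least $1-4d(\bar\rho+\bar\Delta)-\gamma$:*

$$U_d\le\pi_{n+1}+\frac{2\log(2/\alpha)}d+\frac{4d\bar\Delta}\gamma,\qquad V_d\le\pi_{n+1}+\frac{2\log(2/\alpha)}d+\frac{20d\bar\beta}\gamma.$$

To avoid choosing $d$, take

$$d_r=\lceil2^{-r}\sqrt n\rceil,\qquad \alpha_r=\frac{\alpha}{(r+1)(r+2)},\qquad 0\le r\le\lceil\log_2\sqrt n\rceil.$$

Let $U^*$ and $V^*$ be the minima over $r$ of $U_{d_r}$ and $V_{d_r}$, computed at levels $\alpha_r$ from one deletion path. Since $\sum_r\alpha_r\le\alpha$, Theorem 1(b) and (c) hold for $U^*$ and $V^*$.

Given a target error $\varepsilon$, the stopping rule is as follows.

1. Fix sample sizes $n_1<n_2<\cdots$ and a level for each, with the levels summing to at most $\alpha$.
2. At the next size $n$, train $C_{[n]}$ and make $\lceil\sqrt n\rceil$ deletions by (2.1).
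3. Observe the features of the next $2\lceil\sqrt n\rceil$ subjects and compute $V^*$ at the allotted level.
4. If $V^*\le\varepsilon$, stop and deliver $C_{[n]}$. Otherwise restore all subjects and return to Step 2.

By Theorem 1(c) and a union bound, the probability of delivering a classifier with error above $\varepsilon$ is at most $\alpha$. For a symmetric rule satisfying Assumption 1 with $p_0=1$, one may use $U^*$ and omit the further subjects.

## 3 WIDTH WITH LARGE SAMPLES

**COROLLARY.** *Fix $\alpha$.*

*(a) If $\beta_l=O(1/l)$, then $(V^*-\pi_{n+1})_+$ and $(U^*-\pi_{n+1})_+$ are $O_P(n^{-1/2})$.*

*(b) If the rule is symmetric, Assumption 1 holds with $p_0=1$, and $\rho_l=O(l^{-1/2})$, then*

$$(U^*-\pi_{n+1})_+=O_P\left(n^{-1/2}+E\pi_{n+1-\lceil\sqrt n\rceil}-E\pi_{n+1}\right).$$

In (b), only the last $\sqrt n$ steps of the learning curve contribute bias, whereas the whole curve contributes to (1.1).

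When leave-one-out is asymptotically normal, the constant can be bounded too. Write $L=\log(1/\alpha)$.

**THEOREM 3.** *Suppose that $\pi_l$ converges in probability to a constant $\pi_\infty$ and that $l\Delta_l\to0$. Suppose also that $\sqrt l\{e([l])-\pi_{l+1}\}$ is uniformly integrable and converges in distribution to $N(0,\tau^2)$, with $\tau>0$. Let $d=\lceil A\sqrt n\rceil$ for a fixed $A>0$. Then there are events $G_n$ with $P(G_n)\to1$ such that*

$$\limsup_{n\to\infty}E\big[\sqrt n\,(U_d-\pi_{n+1})\mathbf 1_{G_n}\big]\le\frac{(2-\pi_\infty)L}{A}+\frac{\tau^2A}{2(2-\pi_\infty)}.$$

*For $A=(2-\pi_\infty)\sqrt{2L}/\tau$, the right side is $\tau\sqrt{2L}$.*

An investigator who knew the limit law would use the margin $\tau z_{1-\alpha}/\sqrt n$, and $\sqrt{2L}/z_{1-\alpha}\to1$ as $\alpha\to0$. A wrong guess of $\tau$ in choosing $A$ does not affect Theorem 1.

The next theorem shows that both the refits and the further subjects are needed. Call a possibly randomized bound $B$ *valid* for a class of rules and distributions if $P(\pi_{n+1}\le B)\ge1-\alpha$ throughout that class.

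**THEOREM 4.** *Let $\alpha\le1/4$.*

*(a) Fix $0<b<1/2$. There are a distribution and a symmetric rule with $\pi_i=(1+i^{-b})/4$ and $\beta_l=O(l^{-1-b})$ for which the following holds. Let $B$ depend on the data only through $Q_1,\dots,Q_n$, and be valid for all symmetric rules and distributions satisfying Assumptions 1 and 2 with $p_0=1$. Then, for some $c=c(b)>0$ and all large $n$,*

$$P\left(B-\pi_{n+1}\ge c\,n^{-(1+b)/3}\right)\ge1/2.$$

*(b) Let $m\ge1$. Let $B$ depend only on $Z_1,\dots,Z_{n+m}$ and the predictions $C_S(X_t)$ for $S\subseteq[n]$ and $t\le n+m$. If $B$ is valid for all rules and distributions, then for some distribution and a constant rule,*

$$P\{B-\pi_{n+1}\ge1/(8m)\}\ge1/2.$$

**REMARKS**

1. In example (a), the bound (1.1) exceeds the true error by order $n^{-b}$. Every valid bound based on the $Q_i$, including any windowed or reweighted confidence sequence, exceeds it by order at least $n^{-(1+b)/3}$. Our excess is $O_P(n^{-1/2})$, the order of a binomial confidence bound for a fixed classifier.
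2. By (b), the order $\sqrt n$ of further subjects used by $V^*$ cannot be reduced within that class of methods.
3. The target is the error of the fitted classifier. There is therefore no conflict with the impossibility results of Luo and Barber (2024), which concern its expectation over training samples.
4. Our bounds are not always narrower than (1.1). They can be wide for unstable rules. Also, when Assumption 1 holds and the learning curve flattens quickly, (1.1) has the smaller constant $z_{1-\alpha}$. Under Assumptions 1 and 2, one may split $\alpha$ and take the smaller bound, with asymptotic validity.

## 4 APPLICATION TO COMMON CLASSIFIERS

### 4.1 Example 1: LDA on one feature

Take equally likely classes $N(0,1)$ and $N(\mu,1)$ with $\mu>0$, the class distributions simulated by Fu *et al.* Predict 1 above the midpoint of the two sample means, using cutoff 0 if a class is absent.

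The error increases strictly with the distance of the cutoff from $\mu/2$. Given labels in which both classes have already appeared, the cutoffs at two different sample sizes have a non-degenerate bivariate normal law. Assumption 1 therefore fails for every $p_0$.

Deleting one subject moves the cutoff by $O(1/l)$ in mean, and $X$ has a bounded density, so $\beta_l=O(1/l)$. Hence $V^*$ is valid at every $n$ and has excess $O_P(n^{-1/2})$.

### 4.2 Example 2: nearest neighbor classifiers in any dimension

Call a rule *$k$-local* if, for every sample and every $x$, there is a set of at most $k$ training subjects such that all subsamples containing it give the same prediction at $x$. The $k$-nearest neighbor rule is $k$-local for any fixed distance on any space, with distance ties broken by recruitment order.

For these rules the deletions are needed only in the proof, and no further subjects are required.

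**THEOREM 5.** *For every $k$-local rule with $k\ge1$, every distribution, every $n$ and every $t>0$,*

$$P\{\pi_{n+1}-e([n])\ge t\}\le2\exp\left(-\frac{nt^2}{32k+8}\right).$$

*The same inequality holds for $e([n])-\pi_{n+1}$.*

The dimension-free inequality of Rogers and Wagner (1978) gives polynomial tails. The exponential inequalities of Devroye and Wagner (1979) involve a geometric constant that grows exponentially with the dimension (see Devroye *et al.*, 1996, Chapter 24). Bax *et al.* (2019) obtain dimension-free exponential bounds around a different estimator, with width $O(\sqrt{(k+\log n)/n})$ at a fixed level. Theorem 5 gives $O(\sqrt{k/n})$ for ordinary leave-one-out.

### 4.3 Example 3: classifiers with feature extraction

Gene screening or principal components followed by nearest neighbors need not be local or monotone. Theorem 1(c) still applies, provided that every data-dependent step is repeated in each refit. We claim no rate for such rules beyond Theorem 2.

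## 5 CONCLUSION

For independent, identically distributed subjects, the error of a trained classifier can be bounded in finite samples without either assumption of Fu *et al.*, at the cost of about $2\sqrt n$ further feature vectors. When $\beta_l=O(1/l)$, the bound has the same order of precision as a test set of size $n$. A direct implementation requires $O(n^{3/2})$ refits at each look. We have not studied small-sample performance by simulation.

## A APPENDIX

### A.1 The deletion identity

Put $M_0=1$ and

$$M_j=\prod_{h=1}^j\frac{2-e(S_{h-1})}{2-R(S_h)}.$$

**LEMMA.** *For $0\le j\le n$ and every non-negative measurable function $\varphi$ of $n-j$ subjects,*

$$E[M_j\varphi(Z_{S_j})]=E\varphi(Z_1,\dots,Z_{n-j}). \tag{A.1}$$

*In particular, $EM_j=1$.*

*Proof.* Fix distinct indices $i_1,\dots,i_j$ and let $S_h=[n]\setminus\{i_1,\dots,i_h\}$. By (2.1), the conditional probability of this deletion sequence given the data, multiplied by its value of $M_j$, is

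$$\frac{(n-j)!}{n!}\prod_{h=1}^j\frac{2-\mathbf 1\{C_{S_h}(X_{i_h})\ne Y_{i_h}\}}{2-R(S_h)}.$$

Factor $h$ involves only $Z_{i_h}$ and $Z_{S_h}$, and its integral over $Z_{i_h}$ is 1. The variable $Z_{i_h}$ occurs neither in later factors nor in $\varphi(Z_{S_j})$.

Multiply by $\varphi(Z_{S_j})$ and integrate out $Z_{i_1},\dots,Z_{i_j}$ in that order, followed by the remaining subjects. The result is $\{(n-j)!/n!\}E\varphi(Z_1,\dots,Z_{n-j})$. Summing over the $n!/(n-j)!$ sequences proves the lemma. ∎

With 1 in place of 2, the numerator of the product would indicate a run of $j$ correct classifications. Such runs are the auxiliary stopping criterion of Fu *et al.*

The numerators in (2.1) lie in $[1,2]$ and sum to the denominator, so

$$w_i(S)\le2/(|S|+1). \tag{A.2}$$

Below we write $\pi=\pi_{n+1}$ and

$$\bar r=\frac1d\sum_{j=1}^dR(S_j),\qquad g=\prod_{j=1}^d\{2-R(S_j)\}^{1/d},\qquad D=\max_{j\le d}|R(S_j)-\pi|.$$

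Then $1\le g\le2-\bar r$ by the arithmetic-geometric mean inequality, and $|g-(2-\pi)|\le D$. Moreover,

$$U_d=2-g(\alpha M_d)^{1/d},\qquad V_d=2-g\{\alpha M_d\exp(-T_d)\}^{1/d}. \tag{A.3}$$

### A.2 Proof of Theorem 1

(a) By Markov's inequality, $\alpha M_d\le1$ with probability at least $1-\alpha$. On this event, $U_d\ge2-g\ge\bar r$.

(b) Fix $S\subsetneq[n]$ and $N\ge n+p_0$. Reorder the first $N-1$ subjects so that those in $S$ come first. This preserves their joint law and, by symmetry, the classifier $C_{[N-1]}$. Since $N-(|S|+1)\ge p_0$, Assumption 1 gives $\pi_N\le R(S)$ almost surely. There are countably many pairs $(S,N)$, so almost surely $\pi_N\le\bar r$ for all such $N$. Now apply (a).

(c) Given $Z_{[n]}$ and the deletions, the $2d$ summands of $T_d$ are independent and lie in $[0,1]$. Their common mean $\delta$ is the average probability that $C_{S_j}$ and $C_{S_0}$ disagree, so $\pi\le\bar r+\delta$.

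Since $\exp(-x)\le1-x/2$ on $[0,1]$, the conditional mean of $\exp(-T_d)$ is at most $\exp(-d\delta)$. Hence $E[M_d\exp(d\delta-T_d)]\le1$. By Markov's inequality and (A.3), with probability at least $1-\alpha$,

$$2-V_d\le g\exp(-\delta)\le(2-\pi+\delta)\exp(-\delta)\le2-\pi.$$

The last step uses $2-\pi\ge1$. ∎

### A.3 Proof of Theorem 2 and the Corollary

Let $l=n-j+1$. We have

$$|M_j-M_{j-1}|\le M_{j-1}|e(S_{j-1})-R(S_j)|.$$

Average over the $j$th deletion using (A.2), and apply (A.1) at step $j-1$. This gives

$$E|M_j-M_{j-1}|\le\frac2l\sum_{i=1}^lE|e([l])-R([l]\setminus i)|\le2(\rho_l+\Delta_l).$$

Let $G=\{\min_{j\le d}M_j\ge1/2\}$. On $G^c$ the absolute increments of $M_j$ sum to more than $1/2$, so $P(G^c)\le4d(\bar\rho+\bar\Delta)$.

Let $\delta_j$ be the probability that $C_{S_j}$ and $C_{S_{j-1}}$ disagree on a new subject. The same argument gives

$$E\big[M_{j-1}|R(S_j)-R(S_{j-1})|\big]\le2\Delta_l,\qquad E[M_{j-1}\delta_j]\le2\beta_l. \tag{A.4}$$

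Now $\mathbf 1_G\le2M_{j-1}$, $\delta\le\sum_j\delta_j$, and $T_d$ has conditional mean $2d\delta$. Therefore

$$E[\mathbf 1_GD]\le4d\bar\Delta,\qquad E[\mathbf 1_G(D+2T_d/d)]\le4d\bar\Delta+16d\bar\beta\le20d\bar\beta. \tag{A.5}$$

Applying $\exp(-x)\ge1-x$ in (A.3) yields

$$U_d-\pi\le D+\frac{g(L-\log M_d)}d. \tag{A.6}$$

The same holds for $V_d$ with $L+T_d$ in place of $L$. On $G$ we have $L-\log M_d\le\log(2/\alpha)$, and always $g\le2$. Markov's inequality and (A.5) now prove Theorem 2.

For the Corollary we use a version of the second-moment bound of Rogers and Wagner (1978), proved here without symmetry. Let $\xi_i=q_i([l])-R([l]\setminus i)$, and let $\xi_i^{(j)}$ be the same quantity for the sample $[l]\setminus j$. Both integrate to zero over $Z_i$, and $\xi_j^{(i)}$ does not involve $Z_i$. Thus, for $i\ne j$,

$$E\xi_i\xi_j=E(\xi_i-\xi_i^{(j)})(\xi_j-\xi_j^{(i)}).$$

Also $E\xi_i^2\le1/4$ and

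$$E(\xi_i-\xi_i^{(j)})^2\le P\{C_{[l]\setminus i}(X)\ne C_{[l]\setminus\{i,j\}}(X)\}.$$

Using $2xy\le x^2+y^2$ and summing gives $E(l^{-1}\sum_i\xi_i)^2\le1/(4l)+\beta_{l-1}$. Hence

$$\rho_l\le\{1/(4l)+\beta_{l-1}\}^{1/2}+\beta_l,$$

so $\rho_l=O(l^{-1/2})$ in part (a).

In part (b), the proof of Theorem 1(b) shows that $R([l]\setminus i)\ge R([l])$ almost surely. Thus $d\bar\Delta=E\pi_{n-d+1}-E\pi_{n+1}$. This tends to zero for $d\le\lceil\sqrt n\rceil$, because $E\pi_i$ converges.

In either part, given $\gamma>0$, we can therefore fix $r$ such that $4d_r(\bar\rho+\bar\Delta)\le\gamma$ for all large $n$. Theorem 2 with $(d_r,\alpha_r)$ gives the stated orders with probability at least $1-2\gamma$. ∎

### A.4 Proof of Theorem 3

We use an entropy recursion in the spirit of Herbst's argument (see Boucheron *et al.*, 2013). Put $s=\tau/(2-\pi_\infty)$ and

$$\psi(S)=\sqrt n\sum_{i\in S}w_i(S)\log\frac{2-R(S\setminus i)}{2-e(S)}.$$

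By (A.2), replacing $R([l]\setminus i)$ by $R([l])$ changes $\psi([l])$ by at most $2\sqrt n\Delta_l=o(1)$ in mean. The mean value theorem and the hypotheses then show that the variables $\psi([l])$, $n-d<l\le n$, are uniformly integrable. They converge in law to $N(0,s^2)$, uniformly over these $l$.

Fix $0<\kappa<1$ and put $\eta=\kappa^3/2$. Choose $K$ such that $E(\psi([l])-K)_+\le\eta\kappa^2$ for all these $l$ and all large $n$. Let $\sigma$ be the first $j\le d$ with $M_j<\eta$, or infinity if there is none. Put $H_j=-E\log M_{j\wedge\sigma}$. Then

$$\sqrt n(H_{j+1}-H_j)=E[\mathbf 1_{\{\sigma>j\}}\psi(S_j)].$$

Since $\mathbf 1_{\{\sigma>j\}}\le M_j/\eta$, (A.1) shows that the excess of $\psi(S_j)$ over $K$ contributes at most $\kappa^2$.

For the remainder, let $W_j=\mathbf 1_{\{\sigma>j\}}(\psi(S_j)\wedge K)$. Jensen's inequality and (A.1) give

$$\begin{aligned}
\lambda EW_j-H_j&\le\log E[M_{j\wedge\sigma}\exp(\lambda W_j)]\\
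&\le\log\big[\eta+E\exp\{\lambda(\psi([n-j])\wedge K)\}\big]\le2\eta+\lambda^2s^2/2.
\end{aligned}$$

The last inequality holds for large $n$, uniformly in $j<d$ and $\lambda\in[\kappa,A+2]$. Indeed, the functions $x\mapsto\exp\{\lambda(x\wedge K)\}$ are uniformly bounded and Lipschitz, so their means converge uniformly.

Take $\lambda_j=\kappa+j/\sqrt n$. We claim that, for $0\le j\le d$,

$$H_j+2\eta\le(s^2+2\kappa)\lambda_j^2/2. \tag{A.7}$$

This holds at $j=0$. If it holds at $j$, the preceding bounds with $\lambda=\lambda_j$ give

$$\sqrt n(H_{j+1}-H_j)\le(s^2+\kappa)\lambda_j+\kappa^2\le(s^2+2\kappa)\lambda_j.$$

Since $\lambda_{j+1}^2-\lambda_j^2\ge2\lambda_j/\sqrt n$, it holds at $j+1$.

Now let $G=\{\sigma>d\}$. From $E(\log M_d)_+\le EM_d=1$ we obtain

$$P(G^c)\le\frac{H_d+1}{\log(1/\eta)},\qquad E[-\mathbf 1_G\log M_d]\le H_d.$$

By (A.4), $E[\mathbf 1_GD]\le2d\bar\Delta/\eta=o(n^{-1/2})$. Hence $\mathbf 1_G\{g-(2-\pi_\infty)\}\to0$ in mean square. Also $\mathbf 1_G\log M_d$ is bounded in mean square, because $M_d\ge\eta$ on $G$ and $EM_d=1$. Thus (A.6) and (A.7) give

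$$\limsup_nE[\sqrt n(U_d-\pi)\mathbf 1_G]\le\frac{2-\pi_\infty}{A}\left\{L+\frac{(s^2+2\kappa)(A+\kappa)^2}{2}\right\}.$$

As $\kappa\to0$, the right side tends to the stated bound and $\limsup_nP(G^c)$ tends to zero. Letting $\kappa$ decrease sufficiently slowly with $n$ defines $G_n$. ∎

### A.5 Proof of Theorem 4

(a) Let $X$ be uniform on $[0,1]$, let $Y=0$, and put $a_i=(1+i^{-b})/4$. From any $l$ subjects, the rule predicts 1 exactly when $x\le a_{l+1}$. Then $\pi_i=a_i$, $\beta_l=a_l-a_{l+1}$, and the $Q_i$ are independent Bernoulli$(a_i)$ variables.

For $0<t\le1/4$, put $u=a_{n+1}+t$ and consider the rule with $\max(a_i,u)$ in place of $a_i$. It is symmetric, satisfies both assumptions, and has $\pi_{n+1}=u$. Under it, $P(B<u)\le\alpha$.

For $i\le n$,

$$a_i-a_{n+1}\ge\tfrac b4(n+1-i)(n+1)^{-1-b}.$$

The two laws of $(Q_1,\dots,Q_n)$ therefore differ in at most $4t(n+1)^{1+b}/b$ coordinates. Each such coordinate contributes Kullback–Leibler divergence at most $t^2/\{u(1-u)\}\le16t^2/3$.

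Take $t=cn^{-(1+b)/3}$, with $c$ small enough that the total divergence is at most $1/8$. By Pinsker's inequality the total variation distance is at most $1/4$. Under the first rule, $P(B<u)\le\alpha+1/4\le1/2$.

(b) Let $X$ be uniform on $[0,1]$ and let $Y$ be an independent Bernoulli$(1/4)$ variable. The rule that always predicts 0 has error $1/4$. Write $P_0$ for probabilities under this rule.

Split $[0,1]$ into $J$ equal intervals. Include each in a set $F$ independently with probability $t=1/(2m)$. Modify the rule on samples of size exactly $n$, so that it predicts 1 on $F$ except at the training features. Its error at that size is $1/4+|F|/2$, where $|F|$ is the length of $F$.

Whatever the data, $F$ misses $X_{n+1},\dots,X_{n+m}$ with probability at least $(1-t)^m\ge1/2$. On that event, $B$ receives the same inputs under both rules. Averaging the validity requirement over $F$ gives

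$$\alpha\ge\tfrac12P_0(B<1/4+t/4)-P(|F|<t/2).$$

The last term vanishes as $J\to\infty$. Hence $P_0\{B<1/4+1/(8m)\}\le2\alpha\le1/2$. ∎

### A.6 Proof of Theorem 5

We may assume $t\le1$ and $k\le n$, since otherwise the claim is trivial. Condition on $Z_{[n]}$ and write $E'$ for expectation over the deletions. By (A.2), a given index survives $j$ deletions with probability at least

$$\prod_{l=n-j+1}^n\frac{l-1}{l+1}=\frac{(n-j)(n-j+1)}{n(n+1)}\ge1-\frac{2j}n.$$

By locality, the prediction at any fixed $x$ changes with probability at most $2kj/n$. Integrating over $x$ gives

$$E'|R(S_j)-\pi|\le2kj/n.$$

Let $F_j$ count the $i\in S_j$ with $q_i(S_j)\ne q_i(S_0)$. Locality, applied to the sample $[n]\setminus i$ at the point $X_i$, gives $E'F_j\le2kj$. Furthermore,

$$n\,e(S_j)\le(n-j)e(S_j)+j\le n\,e(S_0)+F_j+j.$$

Therefore $E'\{e(S_j)-e(S_0)\}_+\le(2k+1)j/n$.

The function $\log(2-x)$ is decreasing and 1-Lipschitz on $[0,1]$. With $a=2k+1/2$, it follows that

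$$\begin{aligned}
E'\log M_d&\ge d\log\frac{2-e(S_0)}{2-\pi}-\frac1n\sum_{j=1}^d\{(2k+1)(j-1)+2kj\}\\
&\ge d\log\frac{2-e(S_0)}{2-\pi}-\frac{ad^2}n.
\end{aligned}$$

On the event $\pi-e(S_0)\ge t$, the logarithm on the right is at least $t/2$. By Jensen's inequality, $E\exp(E'\log M_d)\le EM_d=1$. Markov's inequality now gives, for every integer $0\le d\le n$,

$$P\{\pi-e([n])\ge t\}\le\exp(-dt/2+ad^2/n).$$

Choose the integer $d$ nearest to $nt/(4a)$. The exponent is then at most $-nt^2/(16a)+a/(4n)$. Since $16a=32k+8$ and $a/(4n)\le5/8<\log2$, the stated inequality follows.

For the opposite tail, replace $q_i$, $e$ and $R$ by $1-q_i$, $1-e$ and $1-R$ in (2.1), in the Lemma and in the argument above. Every step remains valid. ∎
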